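\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\tn}[1]{\|#1\|_{\mathbb{T}}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\title{Arbitrarily Weak Interference Can Break the $A\sqrt{\log A}$ Law for $\varepsilon$-Capacity-Achieving Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barletta and Dytso showed that $\Theta(A\sqrt{\log A})$ mass points are necessary and sufficient to come within $A^{-\beta}$, $\beta\ge1$, of the capacity of the additive white Gaussian noise (AWGN) channel with amplitude constraint $A$. We ask how far this law extends beyond exactly Gaussian noise. We add to the noise $m\ge1$ independent binary interferers, each filtered by the taps $a,a\lambda,a\lambda^2,\dots$, where $a>0$ is fixed but arbitrarily small. For $0<\beta<2m$ and every $\lambda\in(0,1)$, we show that the minimal support size is $A(\log A)^{\gamma+o(1)}$ and determine $\gamma$. If the first rational power of $\lambda$ is a reduced fraction $p/q$ with $pq$ even, then $\gamma=\frac12(1-1/\log_2q)$. The law therefore fails on a dense set of $\lambda$. For all other $\lambda$ we have $\gamma=\frac12$, and for almost every $\lambda$ the support size is asymptotic to $\frac{A}{2\pi}\sqrt{\beta\log A}$. When $4$ divides $pq$, Cantor-type constellations attain the optimal order, whereas equally spaced ones need order $A\sqrt{\log A}$ points under any choice of probabilities. Other taps produce every exponent in $[0,\frac12]$. The lower bounds come from the additive structure of the real zeros of the characteristic function of the noise.
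\end{abstract}

\section{Introduction}
This paper concerns the memoryless channel
\begin{equation}\label{eq:channel}
Y=X+W+Z,\qquad |X|\le A,
\end{equation}
in which $Z$ is standard normal and $W$ is an interference term unknown to both terminals. The variables $X$, $W$ and $Z$ are independent, and
\begin{equation}\label{eq:W}
W=\sum_{l=1}^{m}\sum_{j\ge0}a_jB_{l,j},\qquad 0\le a_j\le a\lambda^j .
\end{equation}
Here the $B_{l,j}$ are independent equiprobable signs, $m\ge1$ is the number of interferers, $a>0$, and $0<\lambda<1$. We have $|W|\le b:=ma/(1-\lambda)$, so the interference is as weak as we please when $a$ is small. The capacity is $\mathsf C(A):=\max I(X;Y)$, the maximum being over inputs on $[-A,A]$. We write $X^\star$ for a maximizer and $Y^\star$ for its output.

\subsection{Problem Formulation}
Following Barletta and Dytso \cite{BD}, call an input $\varepsilon$-capacity-achieving if $I(X;Y)\ge\mathsf C(A)-\varepsilon$, and set
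\begin{equation}
K_\varepsilon(A):=\min\big\{|\supp(P_X)|:\ \supp(P_X)\subset[-A,A],\ I(X;Y)\ge\mathsf C(A)-\varepsilon\big\}.
\end{equation}
For $W=0$, the main result of \cite{BD} is
\begin{equation}\label{eq:law}
K_{A^{-\beta}}(A)=\Theta\big(A\sqrt{\log A}\big),\qquad\beta\ge1 .
\end{equation}

The factor $\sqrt{\log A}$ is the order of the frequency at which the Gaussian characteristic function becomes polynomially small in $A$. One might therefore expect \eqref{eq:law} for every noise that is as smooth as the Gaussian and sufficiently close to it. We show that the upper bound in \eqref{eq:law} holds for all the channels \eqref{eq:channel} and that the lower bound does not. For geometric taps and $\beta<2m$, we find the exponent of $\log A$ that replaces $\frac12$.

\subsection{Literature Review}
For $W=0$, Smith \cite{Smith} proved that $X^\star$ has finite support, and an upper bound of order $A^2$ on its size was given in \cite{DYPS}. Superlinear growth was proved in \cite{Wang} and improved to $A\sqrt{\log A}$ in \cite{WBD}. Firdaus, Barletta and Dytso \cite{FBD} recently obtained a lower bound of order $A^{4/3}$, the order predicted in \cite{AM}. See \cite{Heat,Count} for further work on the exact optimizer.

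The upper bound in \eqref{eq:law} uses the mixture approximations of Ma, Wu and Yang \cite{MWY}. The lower bounds in \cite{BD,Wang,WBD,FBD} recover information about the input from a nearly flat output, through Toeplitz moment matrices or through deconvolution. This step uses the fact that the Gaussian characteristic function has no zeros. The noise in \eqref{eq:channel} has infinitely many.

It is classical that such zeros can hide a lattice. They appear in Schuchman's condition for dithered quantization \cite{Schuchman}, and equally spaced mass points arise in the optimal inputs for piecewise constant noise \cite{Oettli}.

For $m=1$ and $a_j=a\lambda^j$, the law of $W$ is a Bernoulli convolution, a standard model of intersymbol interference \cite{HB}. Its zeros have been studied in connection with orthogonal exponentials, starting with Jorgensen and Pedersen \cite{JP}. Hu and Lau \cite{HL} showed that an infinite orthogonal family exists exactly when $\lambda$ is a root of a fraction with odd numerator and even denominator. Dai \cite{Dai} showed that an orthogonal basis exists only when $1/\lambda$ is an even integer. Our exceptional set is larger than both, since it also allows even numerators. Moreover, a bound on orthogonal families limits only the cliques of a certain graph, whereas our converse needs the rank of matrices supported on that graph. We are not aware of earlier results on $K_\varepsilon(A)$ for these channels.

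\subsection{Outline and Contributions}
Section~\ref{sec:tools} gives the estimates on the noise and on the optimal output that both directions of the proof need.

Section~\ref{sec:main} contains the main results. Theorem~\ref{thm:main} determines the exponent for every geometric tap sequence, and Theorem~\ref{thm:all} realizes every exponent in $[0,\frac12]$. Both assume $0<\beta<2m$. One interferer thus covers $1\le\beta<2$, and every $\beta$ in \eqref{eq:law} is covered by some $m$.

Section~\ref{sec:conclusion} lists what remains open. Two technical proofs are in the appendices.

\subsection{Notation}
Logarithms are natural unless a base is shown. The standard normal density is $\varphi$, differential entropy is $h$, and Lebesgue measure is $\rmd x$. The Fourier transform is $\hat v(\xi)=\int\rme^{-2\pi\rmi\xi x}\,\rmd v(x)$. The distance from $t$ to $\bbZ$ is $\tn{t}$.

The channel and $\beta$ are fixed, and $A$ is sufficiently large. Positive constants $c,C$ may change from line to line and may depend on fixed parameters, but not on $A$. A signed measure $v$ is \emph{translation bounded} if $|v|([x,x+1])\le C$ for all $x$. A quantity is \emph{negligible} if it is $O(A^{-n})$ for every $n$. Throughout,
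\begin{equation}\label{eq:scales}
\varepsilon=A^{-\beta},\quad
\Omega_\beta=\frac{\sqrt{\beta\log A}}{2\pi},\quad
A'=A-\frac{A}{\log A},\quad
\ell=\frac{A}{\log^3A},\quad
\tau=\frac{\sqrt A}{\ell^{m}},\quad
z=\frac1{4a}.
\end{equation}
Note that $\rme^{-4\pi^2\Omega_\beta^2}=\varepsilon$, and that $\tau=o(\sqrt{A\varepsilon})$ when $\beta<2m$.

\section{Tools and Preliminaries}\label{sec:tools}
Let $g$ be the density of $W+Z$; it is even. Since $I(X;Y)=h(Y)-h(W+Z)$, the gap to capacity equals $h(Y^\star)-h(Y)$.

\subsection{The Noise Spectrum}
We have
\begin{equation}
\hat g(\xi)=\rme^{-2\pi^2\xi^2}R(\xi)^m,\qquad R(\xi):=\prod_{j\ge0}\cos(2\pi a_j\xi).
\end{equation}
The set of real zeros of $\hat g$ is $\cZ:=\{k/(4a_j):\ k\text{ odd},\ a_j\ne0\}$. Put $g_k(x):=(-x)^kg(x)$.

\begin{lem}\label{lem:noise}
For $0\le k\le m$,
\begin{equation}\label{eq:gk}
|\hat g_k(\xi)|\le C(1+|\xi|)^k\rme^{-2\pi^2\xi^2}|R(\xi)|^{m-k}.
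\end{equation}
If $\Omega$ is large, $|\xi|\le\Omega+1$ and $\dist(\xi,\cZ)\ge\rme^{-\Omega}/2$, then
\begin{equation}\label{eq:glow}
|\hat g(\xi)|\ge\exp\big(-2\pi^2\Omega^2-C\Omega\log\Omega\big).
\end{equation}
\end{lem}
\begin{proof}
The function $R$ is the Fourier transform of a compactly supported law, so each of its derivatives is bounded. Leibniz's rule gives \eqref{eq:gk}.

For \eqref{eq:glow}, put $t_j=2\pi a_j|\xi|$. The factors with $t_j\le1$ satisfy $\cos t_j\ge\rme^{-t_j^2}$, and $\sum_j\min\{1,t_j^2\}\le C\log\Omega$. There are $O(\log\Omega)$ other factors. Each has $a_j\ge1/(2\pi(\Omega+1))$, and hence $|\cos t_j|\ge4a_j\dist(\xi,\cZ)\ge\rme^{-2\Omega}$.
\end{proof}

\subsection{Flatness of Optimal and Near-Optimal Outputs}
We begin with pointwise bounds. The proof of the upper bound is that of \cite[Prop.~1]{WBD}.

\begin{lem}\label{lem:KKT}
Let $\cS\subset[-A,A]$ be compact, and let $P$ maximize $h(Y)$ among laws on $\cS$. Put $\mu=\rme^{h(Y)}P$ and $f=g*\mu$. Then
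\begin{equation}\label{eq:KKT}
g*\log f\ge0\ \text{ on }\cS,\qquad g*\log f=0\ \text{ on }\supp(P).
\end{equation}
Moreover, $f\le C$ and $\mu$ is translation bounded. If $\cS=[-A,A]$, then also
\begin{equation}\label{eq:flow}
f(y)\ge c\,\varphi\big((|y|-A)_++C\big),\qquad y\in\bbR .
\end{equation}
\end{lem}
\begin{proof}
A maximizer exists by weak compactness, and \eqref{eq:KKT} is the usual first-order optimality condition \cite{Smith}.

Since $f$ is a Gaussian mixture, $(\log f)''\ge-1$. Let $y_0$ maximize $f$. Then $\log f(y)\ge\log f(y_0)-(y-y_0)^2/2$. The inequality $f''(y_0)\le0$ forces a support point of $X+W$ within distance $1$ of $y_0$. Hence some $x\in\supp(P)$ has $|x-y_0|\le1+b$, and $0=(g*\log f)(x)\ge\log f(y_0)-C$. Thus $f\le C$. As $g\ge c$ on $[-1,1]$, the measure $\mu$ is translation bounded.

If $\cS=[-A,A]$, Jensen's inequality and \eqref{eq:KKT} give $(g*g*\mu)(x)\ge1$ for $|x|\le A$. By translation boundedness, this implies $\mu([x-C,x+C])\ge c$. Now \eqref{eq:flow} follows from $g(t)\ge\varphi(|t|+b)$.
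\end{proof}

Write $M=\rme^{h(Y^\star)}$, $\mu^\star=MP_{X^\star}$ and $f^\star=g*\mu^\star$. The uniform input and the maximum entropy bound give $2A\le M\le CA$.

A \emph{window} is a smooth function $\psi:\bbR\to[0,1]$, supported in $[-A'+\ell,A'-\ell]$, with $|\psi^{(k)}|\le C\ell^{-k}$ for $k\le m$. Fix a window $\psi_0$ that equals $1$ on $[-A'+2\ell,A'-2\ell]$. For every window $\psi$ and translation bounded $v$,
\begin{equation}\label{eq:tail}
|g*(\psi v)(y)|\le C\exp\big(-(|y|-A'+\ell)^2/3\big),\qquad|y|\ge A'.
\end{equation}
Suppose that $u$ is smooth, $U>0$, $|(\log U)'|\le1$, and $|u^{(k)}|\le C\ell^{-k}U$ for $0\le k\le m$. Taylor's formula for $u$ then gives the pointwise estimate
\begin{equation}\label{eq:taylor}
\Big|g*(uv)-\sum_{k<m}\frac{u^{(k)}}{k!}\,g_k*v\Big|\le C\ell^{-m}U\cdot(G*|v|),\qquad G(x):=|x|^m\rme^{|x|}g(x).
\end{equation}

\begin{prop}\label{prop:flat}
Let $0<\beta<2m$.
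\begin{enumerate}
\item (Optimal output) For every window $\psi$,
\begin{equation}\label{eq:flat}
\|f^\star-1\|_{L^2([-A',A'])}\le C\tau,\qquad\|g*(\psi(\mu^\star-\rmd x))\|_2\le C\tau .
\end{equation}
\item (Near-optimal inputs) Suppose that a finite set $\cS\subset[-A,A]$ supports an $\varepsilon$-capacity-achieving input. Then there is a nonnegative translation bounded measure $\mu$ on $\cS$ such that, for every window $\psi$, the measure $\sigma=\psi(\mu-\rmd x)$ satisfies
\begin{align}
\sup_\xi|\hat g(\xi)\hat\sigma(\xi)|&\le CA\sqrt\varepsilon,\label{eq:sup}\\
\sum_{n\in\bbZ}\Big|\hat g\Big(\frac n{2A}\Big)\hat\sigma\Big(\frac n{2A}\Big)\Big|^2&\le CA^2\varepsilon.\label{eq:ell2}
\end{align}
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:flat}.
\end{proof}

A global comparison with the uniform input, as in \cite{BD}, has an error of order $1/A$ caused by the endpoints. Proposition~\ref{prop:flat} excludes the endpoints, which lets us treat gaps below $1/A$.

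\subsection{Finite-Mixture Approximations}
Near the endpoints we use local moment matching, as in \cite{MWY}.

\begin{lem}\label{lem:disc}
Fix $\beta>0$. Let $P$ be an input law, and let $0\le P'\le P$ be carried by a closed subinterval of $[-A,A]$ of length $s\ge\log A$. Then $P'$ can be replaced by a nonnegative measure of the same mass, with $O(s\sqrt{\log A})$ atoms in that interval, so that $h(Y)$ changes by $o(\varepsilon)$.
\end{lem}
\begin{proof}
Let $L=(\beta+1)\log A$ and $n=\lceil8L\rceil$. Split the interval into $O(s/\sqrt L)$ pieces of length at most $2\sqrt L$. On each piece, Carath\'eodory's theorem provides a measure with at most $n+1$ atoms and the same moments of orders $0,\dots,n$. Center the piece at $0$, and normalize the old and new measures to laws $P_1,P_2$. Let $\Delta_k$ be the difference of their $k$th moments. The Cauchy--Schwarz inequality and the Hermite expansion give
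\begin{equation}
\|\varphi*(P_1-P_2)\|_1^2\le\int\frac{(\varphi*(P_1-P_2))^2}{\varphi}=\sum_{k>n}\frac{\Delta_k^2}{k!}\le4\sum_{k>n}\Big(\frac{\rme L}{k}\Big)^k\le C\rme^{-8L}.
\end{equation}
After summing over the pieces and convolving with $P_W$, the two output densities differ by at most $C\rme^{-4L}$ in $L^1$. Both are bounded by $1$, and $t\log t$ is $\frac12$-H\"older on $[0,1]$. Hence $[-2A,2A]$ contributes at most $C\sqrt A\,\rme^{-2L}=o(\varepsilon)$ to the entropy difference. The rest of the line contributes a negligible amount.
\end{proof}

\subsection{Separation of Algebraic Numbers}
The Mahler measure of an algebraic number is that of its primitive minimal polynomial over $\bbZ$. It is at most $\|P\|_1$, the sum of the absolute values of the coefficients, for any nonzero integer polynomial $P$ vanishing at that number.

\begin{lem}[Liouville {\cite[Ch.~3]{Wald}}; Mahler \cite{Mahler}]\label{lem:alg}
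Let $\zeta$ be algebraic, of degree $d$ and Mahler measure $\mathsf M$.
\begin{enumerate}
\item If $P$ is an integer polynomial and $P(\zeta)\ne0$, then $|P(\zeta)|\ge\|P\|_1^{1-d}\,\mathsf M^{-\deg P}$.
\item Distinct conjugates of $\zeta$ are at distance at least $d^{-(d+2)/2}\,\mathsf M^{1-d}$.
\end{enumerate}
\end{lem}

\section{Main Result}\label{sec:main}

\subsection{Some Basic Properties of $K_\varepsilon(A)$}

\begin{thm}\label{thm:basic}
For every channel \eqref{eq:channel}--\eqref{eq:W} and every $\beta>0$,
\begin{equation}
cA\le K_{A^{-\beta}}(A)\le CA\sqrt{\log A}.
\end{equation}
\end{thm}
\begin{proof}
An $\varepsilon$-capacity-achieving input with $K$ points has $\log K\ge I(X;Y)\ge\log(2A)-h(W+Z)-\varepsilon$. For the upper bound, apply Lemma~\ref{lem:disc} with $P'=P=P_{X^\star}$.
\end{proof}

\begin{rem}
The identity $(\log g)''(y)=\operatorname{Var}(W\mid W+Z=y)-1$ gives $-1\le(\log g)''\le b^2-1$. For small $a$, the noise is therefore symmetric, analytic and strongly log-concave, and the curvature of its log-density is uniformly close to the Gaussian one. The next results show that these properties do not imply any lower bound beyond $cA$.
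\end{rem}

\subsection{Bounds}
Suppose that some power of $\lambda$ is rational. Let $r\ge1$ be the least integer with $\lambda^r$ rational, and write $\lambda^r=p/q$ in lowest terms. We call $\lambda$ \emph{resonant, with denominator $q$}, if $pq$ is even. Every other $\lambda\in(0,1)$, including one with no rational power, is \emph{nonresonant}.

\begin{thm}[Geometric taps]\label{thm:main}
Fix $a>0$, $\lambda\in(0,1)$, $m\ge1$ and $0<\beta<2m$, and let $a_j=a\lambda^j$. The following hold as $A\to\infty$.
\begin{enumerate}
\item \emph{Resonant decay.} If $\lambda$ is resonant with denominator $q$, then
\begin{equation}\label{eq:res}
K_{A^{-\beta}}(A)=\Theta\big(A(\log A)^{\gamma}\big),\qquad\gamma=\frac12\Big(1-\frac1{\log_2q}\Big).
\end{equation}
\item \emph{Nonresonant decay.} For every nonresonant $\lambda$,
\begin{equation}\label{eq:nonres}
K_{A^{-\beta}}(A)=A(\log A)^{1/2+o(1)}.
\end{equation}
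If $\lambda$ is also algebraic, then $K_{A^{-\beta}}(A)=\Theta(A\sqrt{\log A})$.
\item \emph{Typical decay.} If $\lambda$ lies outside a fixed set of Hausdorff dimension zero, or is a ratio of odd integers, then
\begin{equation}\label{eq:typ}
K_{A^{-\beta}}(A)=(1+o(1))\frac{A}{2\pi}\sqrt{\beta\log A}.
\end{equation}
\item \emph{Equal spacing.} Let $\lambda$ be resonant. Consider $A^{-\beta}$-capacity-achieving inputs with finite support whose mass points in $[-A/2,A/2]$ are equally spaced. If $4\nmid pq$, such inputs attain the order \eqref{eq:res}. If $4\mid pq$, every such input has at least $(1-o(1))\frac{A}{4\pi}\sqrt{\beta\log A}$ mass points in $[-A/2,A/2]$.
\end{enumerate}
\end{thm}

\begin{thm}[All exponents occur]\label{thm:all}
Fix $a>0$, $m\ge1$, $0<\beta<2m$ and $\cD\subset\{0,1,2,\dots\}$. Let $a_j=a2^{-j}$ for $j\in\cD$, and $a_j=0$ otherwise. With $n_A=\lfloor\frac12\log_2\log A\rfloor$,
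\begin{equation}\label{eq:all}
K_{A^{-\beta}}(A)=\Theta\big(A\,2^{\,n_A-|\cD\cap[0,n_A)|}\big).
\end{equation}
In particular, for each $\gamma\in[0,\frac12]$, the set $\cD$ with $|\cD\cap[0,n)|=\lfloor(1-2\gamma)n\rfloor$ for all $n$ gives $\Theta(A(\log A)^\gamma)$.
\end{thm}

Several comments are in order.
\begin{itemize}
\item The exponent does not depend on the strength $a$, and it is discontinuous in $\lambda$ on a dense set. For $\lambda=\frac12,\frac13,\frac14,\frac15,\frac18,\frac34$, it equals $0,\frac12,\frac14,\frac12,\frac13,\frac14$, respectively.
\item The strength does determine when the effect begins. For geometric taps the first positive zero is $z=1/(4a)$, so the zeros matter only once $\sqrt{\log A}$ is of order $1/a$.
\item With all taps equal to zero, Theorems~\ref{thm:ach} and~\ref{thm:conv} below give $(1+o(1))\frac A\pi\sqrt{\beta\log A}$. Thus \eqref{eq:typ} says that typical interference, however weak, halves the number of points.
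\item Part 2 extends to all $\beta>0$, by Theorem~\ref{thm:basic} and monotonicity in $\varepsilon$. So does the lower bound in Part 1.
\end{itemize}

\subsection{Achievability}
The constructions use periodic constellations whose low harmonics all fall on zeros of $\hat g$.

\begin{thm}[Achievability bound]\label{thm:ach}
Fix $0<\beta<2m$ and $\delta>0$, and let $\Omega=(1+\delta)\Omega_\beta$. Let $\Lambda\subset\bbR$ have period $T\le C$ and $\rho$ points per unit length. Assume that
\begin{equation}\label{eq:compl}
\sum_{x\in\Lambda\cap[0,T)}\rme^{-2\pi\rmi\xi x}=0\qquad\text{for all }\xi\in T^{-1}\bbZ\setminus\cZ\text{ with }0<|\xi|<\Omega .
\end{equation}
Then some input with at most $2A\rho+o(A)$ mass points has gap $o(\varepsilon)$, and its support agrees with $\Lambda$ on $[-A/2,A/2]$.
\end{thm}
\begin{proof}
Let $\mu_\Lambda$ put mass $1/\rho$ at each point of $\Lambda$. It is translation bounded, has mean one, and has Fourier coefficients of modulus at most one. For $k<m$, the function $\hat g_k$ vanishes on $\cZ$ by \eqref{eq:gk}. Hence \eqref{eq:compl} gives
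\begin{equation}
|g_k*(\mu_\Lambda-\rmd x)|\le\sum_{\xi\in T^{-1}\bbZ,\ |\xi|\ge\Omega}|\hat g_k(\xi)|\le C\Omega^m\rme^{-2\pi^2\Omega^2}=o(\sqrt\varepsilon).
\end{equation}
Since $\ell^{-m}=o(\sqrt\varepsilon)$, \eqref{eq:taylor} with $U=1$ shows that $g*(\psi_0(\mu_\Lambda-\rmd x))=o(\sqrt\varepsilon)$ uniformly.

Set $\mu=(1-\psi_0)\mu^\star+\psi_0\mu_\Lambda$ and $f=g*\mu$. Together with \eqref{eq:flat}, the last estimate yields
\begin{equation}\label{eq:close}
\|f-f^\star\|_{L^2([-A',A'])}=o(\sqrt{A\varepsilon}).
\end{equation}
Let $M'$ be the total mass of $\mu$, and let $X$ have law $\mu/M'$. Then
\begin{align}
\rme^{h(Y)}&\ge M'\big(1+h(Y)-\log M'\big)=\int(f-f\log f)\label{eq:a1}\\
&\ge M-\int(f-f^\star)\log f^\star-\int\frac{(f-f^\star)^2}{f^\star}\label{eq:a2}\\
&\ge M-o(A\varepsilon).\label{eq:a3}
\end{align}
Here \eqref{eq:a1} uses $t\ge1+\log t$. Inequality \eqref{eq:a2} is an unnormalized form of the computation in \cite[Lem.~1]{BD}; it uses $\log(f/f^\star)\le f/f^\star-1$ and $\int f^\star\log f^\star=0$. For \eqref{eq:a3}, note that $c\le f^\star\le C$ on $[-A',A']$, so \eqref{eq:flat}, \eqref{eq:close} and Cauchy--Schwarz apply there. The remaining parts of both integrals are negligible by \eqref{eq:flow} and \eqref{eq:tail}.

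As $M\ge2A$, the gap of $X$ is $o(\varepsilon)$. The measure $\psi_0\mu_\Lambda$ has at most $2A\rho$ atoms. The measure $(1-\psi_0)\mu^\star$ lives on two intervals of length $O(A/\log A)$, and Lemma~\ref{lem:disc} replaces it by $O(A/\sqrt{\log A})$ atoms.
\end{proof}

We now choose $\Lambda$ in each case. For geometric taps, $\cZ=\{zk\lambda^{-j}:k\text{ odd},\ j\ge0\}$.

\paragraph*{Achievability for every $\lambda$}
Let $\rho$ be the least odd multiple of $z$ with $2\rho\ge\Omega$, and take $\Lambda=\rho^{-1}\bbZ$. Its only nonzero frequencies in $(-\Omega,\Omega)$ are $\pm\rho\in\cZ$. Since $\delta$ is arbitrary, $K_\varepsilon(A)\le(1+o(1))A\Omega_\beta$. This proves the upper bounds in Parts 2 and 3.

\paragraph*{Achievability for resonant $\lambda$}
Let $t$ be the even one of $p$ and $q$. Let $n$ be least with $zq^n\ge\Omega$, and put $\omega=z(q/t)^n\ge z$. Then
\begin{equation}\label{eq:inZ}
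\omega t^ik\in\cZ\qquad\text{for }0\le i\le n\text{ and odd }k .
\end{equation}
Indeed, $\omega t^ik$ equals $z(q/p)^ip^ik$ if $t=q$, and $z(q/p)^{n-i}q^ik$ if $t=p$. Take the Cantor-type set
\begin{equation}\label{eq:cantor}
\Lambda=\frac1\omega\Big(\bbZ+\Big\{\sum_{i=0}^{n-1}d_i\,t^{-i-1}:\ d_i\in\{0,\dots,t/2-1\}\Big\}\Big),\qquad T=\frac1\omega .
\end{equation}
For $\lambda=1/q$, this is the familiar factorization of the uniform law into complementary Cantor measures; see, e.g., \cite{GL}.

At $\xi=\omega k$, the sum in \eqref{eq:compl} equals $\prod_{i<n}\sum_{0\le d<t/2}\rme^{-2\pi\rmi kd/t^{i+1}}$. If $0<|\xi|<\Omega$, then $0<|k|<t^n$, so $k=t^ik'$ with $i<n$ and $t\nmid k'$. If $k'$ is odd, then $\xi\in\cZ$ by \eqref{eq:inZ}. If $k'$ is even, the $i$th factor sums a nontrivial character of $\bbZ/(t/2)\bbZ$ and vanishes. Thus \eqref{eq:compl} holds, with
\begin{equation}
\rho=\omega(t/2)^n=z(q/2)^n\le C\,\Omega^{1-1/\log_2q}.
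\end{equation}
This proves the upper bound in Part 1.

If $4\nmid pq$, then $t/2$ is odd, and the lattice $\rho^{-1}\bbZ$ with the same $\rho$ also works. Its nonzero frequencies in $(-\Omega,\Omega)$ have the form $\rho2^ik=\omega t^i(t/2)^{n-i}k$ with $i<n$ and $k$ odd, and these lie in $\cZ$. This proves the first claim of Part 4.

\paragraph*{Achievability in Theorem~\ref{thm:all}}
Let $n$ be least with $z2^n\ge\Omega$, so that $n=n_A+O(1)$. Take
\[
\Lambda=\frac1z\Big(\bbZ+\Big\{\sum_{j<n,\ j\notin\cD}d_j2^{-j-1}:\ d_j\in\{0,1\}\Big\}\Big).
\]
Consider a frequency $z2^jk$ with $j<n$ and $k$ odd. If $j\in\cD$, it lies in $\cZ$. Otherwise the sum in \eqref{eq:compl} has the factor $1+\rme^{-\pi\rmi k}=0$. The density is $z2^{n-|\cD\cap[0,n)|}$, as required.

\begin{rem}
The bound $\Theta(A\sqrt{\log A})$ does not hold for all nonresonant $\lambda$. For an integer $n$, consider the set of $\lambda$ for which some $A>n$ admits an input with fewer than $A\sqrt{\log A}/n$ points and gap strictly below $A^{-\beta}$. This set contains every resonant $\lambda$. It is open, because for fixed $A$ the entropy $h(Y)$ is continuous in $\lambda$, uniformly over inputs. By Baire's theorem, $\liminf K_{A^{-\beta}}(A)/(A\sqrt{\log A})=0$ on a residual set of $\lambda$, while only countably many $\lambda$ are resonant.
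\end{rem}

\subsection{Converse}
Fix $\delta\in(0,1)$. In this subsection and in Appendix~\ref{app:kron},
\begin{equation}
\Omega=(1-\delta)\Omega_\beta,\qquad\eta=\rme^{-\Omega},\qquad\cN=\{\xi\in[-\Omega,\Omega]:\ \dist(\xi,\cZ)<\eta\}.
\end{equation}
As in \cite{MWY,WBD}, we bound the rank of a Toeplitz moment matrix. The difficulty is that Proposition~\ref{prop:flat} need not control its entries at frequencies in $\cN$. Part 1 below passes to a submatrix that avoids these entries. Part 2 is a stable version of Rosenfeld's trace argument for almost orthogonal vectors \cite{Rosenfeld}.

\begin{thm}[Converse bound]\label{thm:conv}
Let $0<\beta<2m$.
\begin{enumerate}
\item Let $s\ge0$, $x_1,\dots,x_s\in\bbR$ and $\kappa_1,\dots,\kappa_s\ge0$, with $\sum_i\kappa_i\le\frac14$. Suppose that each $\xi\in\cN$ satisfies $\tn{x_i\xi-\frac12}\le\kappa_i$ for some $i$. Then, with an $o(1)$ independent of these data,
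\begin{equation}\label{eq:color}
K_\varepsilon(A)\ge(1-o(1))\,2A\Omega\prod_{i=1}^s\big(\tfrac12-\kappa_i\big)\ge(1-o(1))\,2^{-s}A\Omega .
\end{equation}
\item If no three elements of $\cN$, repetitions allowed, sum to zero, then $K_\varepsilon(A)\ge(1-o(1))A\Omega$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\cS$ support an $\varepsilon$-capacity-achieving input, with $|\cS|=K$. Take $\mu$ from Proposition~\ref{prop:flat}, and put $\sigma=\psi_0(\mu-\rmd x)$ and $N=\lfloor2A\Omega\rfloor$. The $N\times N$ matrix
\begin{equation}
\mathsf T_{jk}=\frac1{2A}\,\widehat{\psi_0\mu}\Big(\frac{j-k}{2A}\Big)
\end{equation}
is positive semidefinite and has rank at most $K$.

By mollifying an indicator, choose an even smooth function $\chi:\bbR\to[0,1]$ with $|\chi''|\le C\eta^{-2}$ that equals $1$ on $[-\Omega,\Omega]\setminus\cN$ and vanishes where $|\xi|>\Omega+1$ or $\dist(\xi,\cZ)<\eta/2$. On $[-A,A]$ we have $\psi_0\mu=\rmd x+\sigma+(\psi_0-1)\rmd x$. Accordingly,
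\begin{equation}
\mathsf T=\mathsf I+\mathsf B+\mathsf E,\qquad\mathsf E=\mathsf E_1+\mathsf E_2 .
\end{equation}
Here $\mathsf B$ and $\mathsf E_1$ are formed like $\mathsf T$, from $(1-\chi)\hat\sigma$ and $\chi\hat\sigma$, and $\mathsf E_2$ is the Toeplitz matrix with symbol $\psi_0-1$ on $[-A,A]$. All these matrices are Hermitian. We have $\mathsf B_{jk}=0$ unless $(j-k)/(2A)\in\cN$. In particular, $\mathsf B$ has zero diagonal.

By \eqref{eq:glow} and \eqref{eq:ell2}, the symbol of $\mathsf E_1$ has mean square at most
\[
C\varepsilon\exp\big(4\pi^2\Omega^2+C\Omega\log\Omega\big)\le A^{-c}.
\]
This symbol is the convolution of $\hat\chi$ with the $2A$-periodization of $\sigma$. Since $|\hat\chi(x)|\le C\Omega\eta^{-2}/(1+x^2)$ and $\sigma$ is translation bounded, the symbol is bounded by $A^{o(1)}$. The symbol of $\mathsf E_2$ is bounded by $1$ and has mean square $O(1/\log A)$.

Write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_3$ for the Schatten $3$-norm. Applying $\|\mathsf E_i\|_3^3\le\|\mathsf E_i\|_{\rm op}\|\mathsf E_i\|_F^2$ to each part, we obtain
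\begin{equation}\label{eq:E}
\|\mathsf E\|_3^3=o(N),\qquad\|\mathsf E_{\cI}\|_F^2\le o(1)\,|\cI|,
\end{equation}
uniformly over all principal submatrices $\mathsf E_\cI$.

\emph{Part 1.} For independent uniform $\phi_i\in[0,1)$, let $\cI$ consist of the indices $j$ such that the fractional part of $x_ij/(2A)+\phi_i$ lies in $[0,\frac12-\kappa_i)$ for every $i$. Some choice of the phases gives $|\cI|\ge N\prod_i(\frac12-\kappa_i)\ge2^{-s-1}N$.

If $j,k\in\cI$, then $\xi=(j-k)/(2A)$ satisfies $\tn{x_i\xi-\frac12}>\kappa_i$ for all $i$, so $\xi\notin\cN$. Hence $\mathsf T_\cI=\mathsf I+\mathsf E_\cI$. On the kernel of $\mathsf T_\cI$, the matrix $\mathsf E_\cI$ acts as $-1$. Therefore $K\ge|\cI|-\|\mathsf E_\cI\|_F^2$, and \eqref{eq:color} follows from \eqref{eq:E}.

\emph{Part 2.} The hypothesis makes every product $\mathsf B_{ij}\mathsf B_{jk}\mathsf B_{ki}$ vanish, so $\tr\mathsf B^3=0$. Put $\mathsf H=\mathsf T-\mathsf I$. Then $\tr\mathsf H=\tr\mathsf E=o(N)$. Expanding $\tr(\mathsf H-\mathsf E)^3=0$ and using H\"older's inequality and \eqref{eq:E}, we get
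\[
|\tr\mathsf H^3|=o\big(N+\|\mathsf H\|_3^3\big).
\]
The eigenvalues of $\mathsf H$ are at least $-1$, so $\|\mathsf H\|_3^3\le\tr\mathsf H^3+2N$. It follows that $\tr\mathsf H^3=o(N)$.

The polynomial $y^3-3y+2=(y-1)^2(y+2)$ is nonnegative for $y\ge-1$ and equals $4$ at $y=-1$. At least $N-K$ eigenvalues of $\mathsf H$ equal $-1$. Summing over all eigenvalues gives $4(N-K)\le2N+o(N)$, that is, $K\ge N/2-o(N)$.
\end{proof}

\paragraph*{Converse in Theorem~\ref{thm:all}}
Each $\xi\in\cN$ is within $\eta$ of some $z2^jk$ with $k$ odd, $j\in\cD$ and $z2^j\le\Omega+1$. For each such $j$, take $x_j=2^{-j-1}/z$ and $\kappa_j=x_j\eta$. There are $|\cD\cap[0,n_A)|+O(1)$ such indices, and $\Omega=\Theta(2^{n_A})$. Now \eqref{eq:color} completes the proof of Theorem~\ref{thm:all}.

\medskip
For geometric taps, one $x_i$ per tap is in general too many. We will make each $x_i$ serve many taps. Put
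\[
\alpha=1/\lambda,\qquad H=(\Omega+1)/z,\qquad J=\lfloor\log H/\log\alpha\rfloor=O(\log\Omega).
\]
Every $\xi\in\cN$ satisfies
\begin{equation}\label{eq:level}
|\xi-zk\alpha^j|<\eta\qquad\text{for some }0\le j\le J\text{ and odd }k\text{ with }|k|\le H\lambda^j .
\end{equation}
Call a real algebraic number $\zeta$ a \emph{proxy} if its degree is at most $J$, its Mahler measure is at most $3H$, and $|\zeta-\alpha|\le\rme^{-\sqrt\Omega}$. If $\alpha$ is algebraic, it is itself a proxy for large $A$. The next two lemmas hold uniformly over all proxies.

\begin{lem}\label{lem:kron}
Let $\zeta$ be a proxy, $\cJ\subset\{0,\dots,J\}$ and $\theta\in\bbR$. Assume that $\theta\sum_jn_j\in\bbZ$ for every integer relation $\sum_{j\in\cJ}n_j\zeta^j=0$. Then there is $x\in\bbR$ such that $\tn{x\xi-k\theta}\le1/\Omega$ whenever \eqref{eq:level} holds with $j\in\cJ$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:kron}.
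\end{proof}

\begin{lem}\label{lem:proxy}
Let $0<\beta<2m$, and let $\zeta$ be a proxy of degree $d$.
\begin{enumerate}
\item If $1/\zeta$ is resonant with denominator $q$, then $K_\varepsilon(A)\ge cA\,\Omega^{1-1/\log_2q}$.
\item If $\zeta$ is a root of an integer polynomial with exactly three terms, all with odd coefficients, then $K_\varepsilon(A)\ge cA\Omega/\min\{2^d,J\}$.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{Part 1.} Write $\zeta^r=q/p$ with $r$ least. The numbers $1,\zeta,\dots,\zeta^{r-1}$ are linearly independent over $\mathbb Q$. Indeed, all conjugates of $\zeta$ have modulus $\zeta$, so $\zeta^d$ is rational and $d\ge r$.

Let $s$ be least with $q^s\ge C_0H$, where $C_0$ is a large constant. Put $\Delta=q^s-p^s$. This number is odd, and $\Delta\ge q^s(1-1/\zeta)\ge cq^s$. For $0\le i<s$, let
\[
\cJ_i=\{0\le j\le J:\ \lfloor j/r\rfloor\equiv i\pmod s\}.
\]
By linear independence, a relation $\sum_{j\in\cJ_i}n_j\zeta^j=0$ splits according to $j$ modulo $r$. After division by a power of $\zeta$, each part says that an integer polynomial vanishes at $q^s/p^s$. By Gauss's lemma, that polynomial is divisible by $p^sy-q^s$ in $\bbZ[y]$. Setting $y=1$ shows that $\Delta$ divides $\sum_jn_j$.

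Lemma~\ref{lem:kron} therefore applies to $\cJ_i$ with $\theta=\frac{\Delta-1}{2\Delta}$, and gives a number $x_i$. If \eqref{eq:level} holds with $j\in\cJ_i$, then $j\ge i$, and so
\begin{equation}
\tn{x_i\xi-\tfrac12}\le\frac1\Omega+\frac{|k|}{2\Delta}\le\frac1\Omega+\frac{H\lambda^i}{2\Delta}=:\kappa_i .
\end{equation}
Since $s=O(\log\Omega)$, we have $\sum_i\kappa_i\le\frac14$ when $C_0$ is large enough. By minimality of $s$, we also have $2^s\le2(C_0H)^{1/\log_2q}$. Now apply \eqref{eq:color}.

\emph{Part 2.} Divide the three-term polynomial by its lowest power of the variable. The primitive minimal polynomial $F$ of $\zeta$ divides the result in $\bbZ[y]$, so $F$ has odd leading and constant coefficients. Hence the ring $V=\mathbb F_2[y]/(F)$ has dimension $d$ over $\mathbb F_2$, and $y$ is a unit in it. In particular, $1,y,\dots,y^J$ are nonzero in $V$.

For a linear functional $\phi:V\to\mathbb F_2$, let $\cJ_\phi=\{0\le j\le J:\phi(y^j)=1\}$. If $\sum_{j\in\cJ_\phi}n_j\zeta^j=0$, then $F$ divides $\sum_{j\in\cJ_\phi}n_jy^j$, and applying $\phi$ shows that $\sum_jn_j$ is even. Thus Lemma~\ref{lem:kron} applies to $\cJ_\phi$ with $\theta=\frac12$.

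The sets $\cJ_\phi$ of the $d$ coordinate functionals cover $\{0,\dots,J\}$. Also, a random functional covers each index with probability $\frac12$, so some $\lfloor\log_2(J+1)\rfloor+1$ functionals cover all indices. Apply \eqref{eq:color} to the smaller family, with $\kappa_i=1/\Omega$.
\end{proof}

\paragraph*{Converse for resonant $\lambda$}
Apply Part 1 of Lemma~\ref{lem:proxy} with $\zeta=\alpha$. This completes Part 1 of Theorem~\ref{thm:main}.

\paragraph*{Converse for nonresonant $\lambda$}
If $\cN$ has no zero-sum triple, Theorem~\ref{thm:conv} gives $K_\varepsilon(A)\ge(1-o(1))A\Omega$. Otherwise, \eqref{eq:level} yields a polynomial
\begin{equation}\label{eq:tri}
P(y)=k_1y^{j_1}+k_2y^{j_2}+k_3y^{j_3},\qquad|P(\alpha)|\le3\eta/z,
\end{equation}
with $k_i$ odd, $|k_i|\le H$ and $j_i\le J$. It is nonzero because $P(1)$ is odd. It is not a monomial because $|P(\alpha)|<1$.

Factoring $P$ shows that it has a root $\zeta$ with $|\zeta-\alpha|\le(3\eta/z)^{1/J}\le\rme^{-\sqrt\Omega}$. This root has degree at most $J$ and Mahler measure at most $3H$. It is real, since otherwise Lemma~\ref{lem:alg} would give $|\zeta-\bar\zeta|\ge\rme^{-C\log^2\Omega}$. Thus $\zeta$ is a proxy.

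\emph{Case 1: $P$ has three terms.} Lemma~\ref{lem:proxy} gives $K_\varepsilon(A)\ge cA\Omega/\log\Omega$.

\emph{Case 2: $P$ has two terms.} One coefficient is even and the other is odd. Some power of $\zeta$ is then a rational number with nonzero $2$-adic valuation. Every rational power of $\zeta$ is a power of the first one, so $1/\zeta$ is resonant. Let $q_A$ be its denominator. Lemma~\ref{lem:proxy} gives $K_\varepsilon(A)\ge cA\Omega^{1-1/\log_2q_A}$. For each $q_0$, the interval $(0,\frac{1+\lambda}2)$ contains only finitely many resonant numbers with denominator at most $q_0$, and none of them is $\lambda$. Since $1/\zeta\to\lambda$, we have $q_A\to\infty$ along the amplitudes in this case.

In all cases $K_\varepsilon(A)\ge A\Omega^{1-o(1)}$, which proves \eqref{eq:nonres}.

If $\alpha$ is algebraic, then Lemma~\ref{lem:alg} and \eqref{eq:tri} force $P(\alpha)=0$ for large $A$, and we may take $\zeta=\alpha$. Case 2 is then excluded. In Case 1 the degree $d$ is fixed, so $K_\varepsilon(A)\ge cA\Omega$. This completes Part 2.

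\paragraph*{Converse for typical $\lambda$}
Let $\mathcal X$ be the set of $\lambda$ such that, for infinitely many integers $n$, the number $1/\lambda$ is within $\rme^{-n^{1/3}}$ of a root of a nonzero integer polynomial with at most three terms, degree at most $n$, and coefficients at most $n$ in modulus. There are $O(n^7)$ such roots. Since $\sum_nn^7\rme^{-tn^{1/3}}<\infty$ for every $t>0$, the set $\mathcal X$ has Hausdorff dimension zero.

If zero-sum triples occur for arbitrarily large $A$, the roots $\zeta$ found above show that $\lambda\in\mathcal X$; take $n=\lceil3H\rceil$. If $\lambda$ is a ratio of odd integers, a zero-sum triple for large $A$ would give $P(\alpha)=0$. After clearing denominators, three odd integers would sum to zero, which is impossible. So in both situations of Part 3, we have $K_\varepsilon(A)\ge(1-o(1))A\Omega$. Letting $\delta\downarrow0$ proves \eqref{eq:typ}.

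\paragraph*{Converse for equally spaced inputs}
Let $4\mid pq$. Let $\cS$ be the support of an input as in Part 4, and take $\mu$ from Proposition~\ref{prop:flat}. At $\xi=0$, \eqref{eq:sup} says that $\int\psi\,\rmd\mu=\int\psi\,\rmd x+o(\ell)$ for every window. Hence every subinterval of $[-A/2,A/2]$ of length $\ell$ meets $\cS$. If $1/\rho$ is the spacing, then $1/\rho\le2\ell$, and $\cS$ has at least $(A-2\ell)\rho$ points in $[-A/2,A/2]$.

Choose a unimodal window $\psi$ supported in $[-A/2,A/2]$, with $\int\psi\,\rmd x\ge A/2$. For $\xi\in\{\rho,2\rho\}$, equal spacing gives $|\widehat{\psi\mu}(\xi)|=\int\psi\,\rmd\mu$, while $|\hat\psi(\xi)|\le1/\xi\le2\ell$. Thus $|\hat\sigma(\xi)|\ge cA$, and \eqref{eq:sup} gives $|\hat g(\xi)|\le C\sqrt\varepsilon$.

Suppose that $2\rho\le\Omega$. Then \eqref{eq:glow} forces both $\rho$ and $2\rho$ into $\cN$. By \eqref{eq:level} and Lemma~\ref{lem:alg}, we get $2k\alpha^j=k'\alpha^{j'}$ with $k,k'$ odd. So some power of $\alpha$ is rational with $2$-adic valuation $1$. But every rational power of $\alpha$ is an integer power of $q/p$, and the valuation of $q/p$ has modulus at least $2$. This contradiction shows that $\rho>\Omega/2$. Letting $\delta\downarrow0$ proves Part 4 and completes the proof of Theorem~\ref{thm:main}.

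\section{Conclusions}\label{sec:conclusion}
The upper bound of order $A\sqrt{\log A}$ in \cite{BD} survives every interference of the form \eqref{eq:W}. The matching lower bound can fail however weak the interference is. For $0<\beta<2m$, the minimal support size can have order $A(\log A)^\gamma$ for any $\gamma\in[0,\frac12]$. For geometric taps, $\gamma$ is an explicit arithmetic function of the decay factor, and equally spaced constellations can miss it.

Two questions remain open. First, for resonant $\lambda$ and $\beta\ge2m$, we know only the lower bound in \eqref{eq:res} and the upper bound of Theorem~\ref{thm:basic}. The restriction arises because our construction passes from the optimal input to a periodic one, and we can bound the cost of that passage only by $A^{-2m+o(1)}$. Second, we do not know whether the $A^{4/3}$ lower bound of \cite{FBD} for the exact optimizer survives weak interference.

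\appendices
\section{Proof of Proposition~\ref{prop:flat}}\label{app:flat}
The idea of testing the optimality conditions against a weight and estimating a commutator is taken from \cite{FBD}. Their commutator bound is specific to the Gaussian kernel. The following one allows zeros.

\begin{lem}\label{lem:comm}
Let $v$ be translation bounded with $|v|(\bbR)\le CA$, and let $u,U$ be as in \eqref{eq:taylor}. For every fixed $\theta>0$,
\begin{equation}
\big\|U^{-1}\big(g*(uv)-u\,(g*v)\big)\big\|_2\le\theta\|g*v\|_2+C_\theta\tau .
\end{equation}
\end{lem}
\begin{proof}
The function $G*|v|$ is bounded and has integral $O(A)$, so its $L^2$ norm is $O(\sqrt A)$. The remainder in \eqref{eq:taylor} therefore contributes $O(\tau)$. The same reasoning for a Gaussian kernel of variance $\frac12$, together with Plancherel's theorem, gives
\[
\int(1+|\xi|)^{2m}\rme^{-4\pi^2\xi^2}|\hat v(\xi)|^2\,\rmd\xi\le CA .
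\]
By \eqref{eq:gk}, $|\hat g_k|\le C|\hat g|^{1-k/m}\big((1+|\xi|)^m\rme^{-2\pi^2\xi^2}\big)^{k/m}$. H\"older's inequality then yields
\[
\ell^{-k}\|g_k*v\|_2\le C\|g*v\|_2^{1-k/m}\,\tau^{k/m},\qquad1\le k<m .
\]
Insert this into \eqref{eq:taylor} and use Young's inequality.
\end{proof}

\subsection{Proof of Part 1}
Let
\[
w(x)=\Big(1+\frac{\cosh(x/\ell)}{\cosh(A'/\ell)}\Big)^{-1},\qquad\nu=\mu^\star-\rmd x,\qquad v=w\nu .
\]
Then $w\ge\frac12$ on $[-A',A']$, and
\begin{equation}\label{eq:w}
w(x)\le2\rme^{-\log^2A}\,\rme^{-(|x|-A)/\ell},\qquad|x|\ge A .
\end{equation}
Lemma~\ref{lem:comm} applies to $v$, both with $u=U=1/w$ and with $u=U=w$. Since $g*\nu=f^\star-1$, it shows that each of
\[
w(f^\star-1)\qquad\text{and}\qquad w^{-1}\,g*(w^2\nu)
\]
is within $\theta\|g*v\|_2+C_\theta\tau$ of $g*v$ in $L^2$. Put $Q=\|w(f^\star-1)\|_2$. For $\theta\le\frac12$, we obtain $\|g*v\|_2\le2Q+C\tau$ and
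\begin{equation}\label{eq:Xi}
g*(w^2\nu)=w^2(f^\star-1)+w\,\Xi,\qquad\|\Xi\|_2\le4\theta Q+C_\theta\tau .
\end{equation}

Lemma~\ref{lem:KKT} gives $|\log f^\star(y)|\le C(1+(|y|-A)_+^2)$. By Fubini's theorem and \eqref{eq:KKT},
\begin{equation}\label{eq:test}
\int\log f^\star\cdot g*(w^2\nu)\,\rmd y=-\int w^2\,(g*\log f^\star)\,\rmd x\le\int_{|x|>A}w^2\,|g*\log f^\star|\,\rmd x\le\tau^2,
\end{equation}
where the last integral is negligible by \eqref{eq:w}.

Since $f^\star\le C$, we have $(f^\star-1)\log f^\star\ge c(f^\star-1)^2$ everywhere. Since $f^\star\ge c$ on $[-A,A]$, \eqref{eq:w} also gives $\|w\log f^\star\|_2\le CQ+\tau$. Substituting \eqref{eq:Xi} into \eqref{eq:test}, we find
\[
cQ^2\le\tau^2+(CQ+\tau)(4\theta Q+C_\theta\tau).
\]
A small fixed $\theta$ now gives $Q\le C\tau$. This proves the first bound in \eqref{eq:flat}, and also $\|g*v\|_2\le C\tau$. The second bound follows from Lemma~\ref{lem:comm} with $u=\psi/w$ and $U=1$.

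\subsection{Proof of Part 2}
Let $P$ maximize $h(Y)$ among laws on $\cS$. Its gap is at most $\varepsilon$. Put $\mu=MP$ and $f=g*\mu$. As $M\le\rme^{h(Y)+\varepsilon}$, Lemma~\ref{lem:KKT} shows that $f\le C$ and that $\mu$ is translation bounded.

Integrating \eqref{eq:KKT} for $f^\star$ against $P$ gives the standard relative entropy bound $\mathsf D(P_Y\|P_{Y^\star})\le\varepsilon$. Relative entropy dominates the squared Hellinger distance, so
\[
\|f-f^\star\|_2^2\le C\int\big(\sqrt f-\sqrt{f^\star}\big)^2\le CM\varepsilon .
\]
Apply Lemma~\ref{lem:comm} with $v=\mu-\mu^\star$, $u=\psi$ and $U=1$, and add the second bound in \eqref{eq:flat}. Since $\tau=o(\sqrt{A\varepsilon})$, the result is $\|g*\sigma\|_2^2\le CA\varepsilon$.

By \eqref{eq:tail} and Cauchy--Schwarz, $\|g*\sigma\|_1\le CA\sqrt\varepsilon$, which gives \eqref{eq:sup}. By \eqref{eq:tail} again, the $2A$-periodization of $g*\sigma$ has mean square at most $C\varepsilon$. Parseval's identity gives \eqref{eq:ell2}.

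\section{Proof of Lemma~\ref{lem:kron}}\label{app:kron}
We make the Bohr--Jessen proof of Kronecker's theorem \cite{BJ} quantitative. Let $D=\lceil\Omega^5\rceil$, and consider
\[
\Pi(y)=\prod_{j\in\cJ}\cos^{2D}\big(\pi(y\zeta^j-\theta)\big)=\sum_{|n_j|\le D}c_{\mathbf n}\exp\Big(2\pi\rmi\Big(y\sum_{j\in\cJ}n_j\zeta^j-\theta\sum_{j\in\cJ}n_j\Big)\Big).
\]
The coefficients $c_{\mathbf n}$ are nonnegative and sum to one, and $c_{\mathbf0}\ge(2D+1)^{-J-1}\ge\rme^{-C\log^2\Omega}$.

By hypothesis, each term of frequency zero equals $c_{\mathbf n}$. By Lemma~\ref{lem:alg}, every other frequency has modulus at least $((J+1)D)^{-J}(3H)^{-J}\ge\rme^{-C\log^2\Omega}$. Hence, for a large constant $C'$, the average of $\Pi$ over $|y|\le\rme^{C'\log^2\Omega}$ is at least $c_{\mathbf0}/2$. Pick $y$ in this range with $\Pi(y)\ge c_{\mathbf0}/2$. Since $|\cos\pi t|\le\exp(-\tn{t}^2)$,
\[
\tn{y\zeta^j-\theta}\le C\,\Omega^{-5/2}\log\Omega,\qquad j\in\cJ .
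\]

Take $x=y/z$. For $j\le J$ we have $|\alpha^j-\zeta^j|\le\Omega^C\rme^{-\sqrt\Omega}$. So, if \eqref{eq:level} holds with $j\in\cJ$, then
\[
\tn{x\xi-k\theta}\le H\tn{y\zeta^j-\theta}+|y|\,H\,|\alpha^j-\zeta^j|+|x|\eta\le\frac1\Omega
\]
for large $A$. This proves the lemma.

\begin{thebibliography}{99}
\bibitem{BD} L.~Barletta and A.~Dytso, ``Support size of $\varepsilon$-capacity-achieving inputs for the amplitude-constrained AWGN channel,'' arXiv:2604.14915, 2026.

\bibitem{Smith} J.~G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Inform. Control}, vol.~18, no.~3, pp.~203--219, 1971.

\bibitem{DYPS} A.~Dytso, S.~Yagli, H.~V. Poor, and S.~Shamai, ``The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~4, pp.~2006--2022, 2020.

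\bibitem{Wang} H.~Wang, ``Super-linear growth of the capacity-achieving input support for the amplitude-constrained AWGN channel,'' arXiv:2510.20723, 2025.

\bibitem{WBD} H.~Wang, L.~Barletta, and A.~Dytso, ``An improved lower bound on cardinality of support of the amplitude-constrained AWGN channel,'' arXiv:2512.22691, 2025.

\bibitem{FBD} I~M.~T.~H. Firdaus, L.~Barletta, and A.~Dytso, ``An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel,'' arXiv:2612.01667, 2026.

\bibitem{AM} M.~C. Abbott and B.~B. Machta, ``A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit,'' \emph{J. Stat. Phys.}, vol.~176, no.~1, pp.~214--227, 2019.

\bibitem{Heat} ``Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow,'' arXiv:2612.10235, 2026.

\bibitem{Count} ``Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel,'' arXiv:2612.08808, 2026.

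\bibitem{MWY} Y.~Ma, Y.~Wu, and P.~Yang, ``On the best approximation by finite Gaussian mixtures,'' arXiv:2404.08913, 2024.

\bibitem{Schuchman} L.~Schuchman, ``Dither signals and their effect on quantization noise,'' \emph{IEEE Trans. Commun. Technol.}, vol.~12, no.~4, pp.~162--165, 1964.

\bibitem{Oettli} W.~Oettli, ``Capacity-achieving input distributions for some amplitude-limited channels with additive noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, no.~3, pp.~372--374, 1974.

\bibitem{HB} F.~S. Hill and M.~A. Blanco, ``Random geometric series and intersymbol interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~3, pp.~326--335, 1973.

\bibitem{JP} P.~E.~T. Jorgensen and S.~Pedersen, ``Dense analytic subspaces in fractal $L^2$-spaces,'' \emph{J. Anal. Math.}, vol.~75, pp.~185--228, 1998.

\bibitem{HL} T.-Y. Hu and K.-S. Lau, ``Spectral property of the Bernoulli convolutions,'' \emph{Adv. Math.}, vol.~219, pp.~554--567, 2008.

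\bibitem{Dai} X.-R. Dai, ``When does a Bernoulli convolution admit a spectrum?'' \emph{Adv. Math.}, vol.~231, pp.~1681--1693, 2012.

\bibitem{Wald} M.~Waldschmidt, \emph{Diophantine Approximation on Linear Algebraic Groups}. Berlin: Springer, 2000.

\bibitem{Mahler} K.~Mahler, ``An inequality for the discriminant of a polynomial,'' \emph{Michigan Math. J.}, vol.~11, pp.~257--262, 1964.

\bibitem{GL} J.-P. Gabardo and C.-K. Lai, ``Spectral measures associated with the factorization of the Lebesgue measure on a set via convolution,'' \emph{J. Fourier Anal. Appl.}, vol.~20, pp.~453--475, 2014.

\bibitem{Rosenfeld} M.~Rosenfeld, ``Almost orthogonal lines in $E^d$,'' in \emph{Applied Geometry and Discrete Mathematics}, DIMACS Ser., vol.~4. Amer. Math. Soc., 1991, pp.~489--492.

\bibitem{BJ} H.~Bohr and B.~Jessen, ``One more proof of Kronecker's theorem,'' \emph{J. London Math. Soc.}, vol.~7, pp.~274--275, 1932.
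\end{thebibliography}

\end{document}
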